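# Asymptotic Universality of Two-Class Geometry and Distance-Weighted Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The high-dimensional theory of Distance-Weighted Discrimination (DWD) replaces each class by a regular simplex. This approximation omits the fluctuations that decide tuning parameters, support vectors and nondegenerate error rates. We study the complete law of the configuration of $n$ observations in dimension $d$, when the classes have independent drivers, unrelated eigenvectors and possibly unbounded eigenvalues. The main theorem gives conditions under which four moments of the drivers determine this law in total variation. They then determine the behavior of weighted DWD under every distance-based weighting and tuning scheme. There are three obstructions: a large eigenvalue, a large mean and skewness. The critical exponent of each is found. For centered classes with bounded eigenvalues, the theorem holds for $n\le d^{1-\varepsilon}$ in the absence of skewness. With skewness, one class can expose a single driver of the other, and the sharp threshold is $n\asymp d^{5/6}$.

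**Key Words and Phrases:** Four moment theorem; Geometric representation; High dimension, low sample size data; Total variation; Unbalanced data.

## 1 Introduction

Distance-Weighted Discrimination (Marron, Todd and Ahn 2007), like the Support Vector Machine (SVM), uses the data only through pairwise distances. Its theory in high-dimension, low-sample-size (HDLSS) settings therefore rests on a description of those distances. Hall, Marron and Neeman (2005) showed that a sample of fixed size approaches a regular simplex. Qiao, Zhang, Liu, Todd and Marron (2008) obtained this representation for two classes with unrelated eigenvectors and applied it to weighted DWD. To exclude a scale mixture counterexample of John Kent, they assumed independent standardized principal components, called *drivers*. Egashira, Yata and Aoshima (2021) developed the consistency theory further.

In these results the distribution of the drivers disappears from the limit. The limit, however, retains only the leading term of each distance. It does not decide which points are support vectors, what cross-validation selects, or the value of an error rate strictly between 0 and 1. We ask when the *entire law* of the configuration is insensitive to the drivers, with $n$ allowed to grow almost as fast as $d$.

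The closest earlier results concern one population. The Gram matrix of standard Gaussian data is close in total variation to a matrix with independent Gaussian entries exactly when $n^3\ll d$ (Jiang and Li 2015; Bubeck et al. 2016). Bubeck and Ganguly (2018) extended this, up to logarithms, to the off-diagonal entries for i.i.d. log-concave data. Chételat and Wells (2019) described the Gaussian case for $n\le d^{1-\varepsilon}$, and Brennan, Bresler and Huang (2024) treated an anisotropic Gaussian population. Tao and Vu (2012) proved a four moment theorem for local eigenvalue statistics.

In all of these settings the Gram matrix is a sum of $d$ independent rank-one matrices. Two classes with different eigenvectors admit no such decomposition, and the answer changes as well. We give a total variation bound that allows every observation its own mean, eigenvalues and eigenvectors, together with examples showing that its exponents are sharp. For skewed data, matching the moments of order below $q$ suffices for $n\ll d^{q/(q+1)}$ and can fail completely beyond that size. Thus no fixed number of moments covers the whole HDLSS range.

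The proof expands the expectation of an arbitrary bounded function of the Gram matrix as a finite sum over graphs. It borrows approximation by Gaussian convolutions from random matrix theory (Erdős and Yau 2017), the cumulant expansion from Khorunzhy, Khoruzhenko and Pastur (1996), and interpolation by mixtures from Knowles and Yin (2017). Splitting off a smooth component and integrating by parts follows Bally and Caramellino (2016). The graph sums are bounded using a theorem of Mingo and Speicher (2012).

Section 2 describes the model and the classifiers. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Model and Weighted DWD

### 2.1 Independent Drivers

Let $X=[x_1,\dots,x_n]$ be a $d\times n$ data matrix with columns

$$x_j=\mu_j+V_j\Lambda_j^{1/2}z_j .$$

Here $V_j$ is any orthogonal matrix and $\Lambda_j=\mathrm{diag}(\lambda_{1j},\dots,\lambda_{dj})$. In a two-class problem, $(\mu_j,V_j,\Lambda_j)$ and the law of $z_j$ depend only on the class of observation $j$.

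**Assumption 1** *There are a constant $K\ge1$ and a finite set $\mathcal N$ of laws, neither depending on $d$, such that the following hold.*

- *The drivers $z_{aj}$ are independent, with laws in $\mathcal N$.*
- *Each law in $\mathcal N$ has mean 0, variance 1 and finite moments of all orders. It dominates a positive multiple of Lebesgue measure on some interval.*
- *For every $j$, $\min_a\lambda_{aj}\ge1/K$ and $\sum_a\lambda_{aj}^2\le Kd$.*

Every standardized log-concave law is allowed, as is the standardized lognormal. Some smoothness is necessary, because discrete drivers give a discrete Gram matrix.

Let $\lambda\ge1$ be an upper bound for all the eigenvalues. It may grow with $d$. Define

$$\rho=\frac{n\lambda^2}{d},\qquad \gamma=\frac{\lambda}{d}\sum_{j=1}^n|\mu_j|^2,\qquad s=\begin{cases}0&\text{if all }\mathbb Ez_{aj}^3=0,\\ 1&\text{otherwise.}\end{cases}$$

Throughout, $X'$ is a second data matrix with the same $\mu_j,V_j,\Lambda_j$ and with drivers $z'_{aj}$. We write

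$$\Delta(X,X')=\sup_A\left|\Pr(X^TX\in A)-\Pr(X'^TX'\in A)\right| .$$

### 2.2 Geometric Classification Rules

Given labels $y_j=\pm1$ and class weights $w_\pm$, the convex form of weighted DWD is

$$\min_{|\omega|\le1,\ b,\ \xi\ge0}\ \sum_j w_{y_j}\left(\frac1{r_j}+C_0\xi_j\right),\qquad r_j=y_j(x_j^T\omega+b)+\xi_j>0 .$$

Call a rule *geometric* if its prediction depends only on the labels, the distances among the training and test points, and independent randomization. Weighted DWD, with ties broken invariantly, is geometric. It remains so when $w_\pm$ and $C_0$ are chosen from sample proportions, from the median interclass distance, or by cross-validation. Linear and radial kernel SVMs and nearest neighbor rules are also geometric.

## 3 HDLSS Asymptotics in Total Variation

### 3.1 Geometric Representation with Arbitrary Eigenvectors

**THEOREM 1** *Fix $\varepsilon\in(0,1)$ and an integer $q\ge5$. Let $X$ and $X'$ satisfy Assumption 1, with $\rho+\gamma\le d^{-\varepsilon}$. Suppose that corresponding drivers have the same moments of every order below $q$. Then*

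$$\Delta(X,X')\le C\left\{\sqrt\rho+\sqrt n\,(\gamma+s\rho)^{q/2}\right\}, \tag{1}$$

*where $C$ depends only on $K,\mathcal N,\varepsilon$ and $q$. If all $\mu_j=0$ and all $V_j$ coincide, the second term can be omitted.*

With $q=5$, only skewness and kurtosis have to agree. In particular, drivers with third moment 0 and fourth moment 3 may be replaced by Gaussian ones.

### 3.2 Sharpness of the Conditions

**THEOREM 2** *Fix $q\ge5$, and let $d\to\infty$ with $n\le d$ and $1\le\lambda\le\sqrt d$. In each case below there are two-class models satisfying Assumption 1, whose drivers have the same moments of order below $q$, for which $\Delta(X,X')\to1$.*

1. *$\rho\to\infty$, with $\gamma=0$ and $s=0$.*
2. *$\rho\le1$ and $s=0$, and $\gamma\le1$ is any sequence with $n\gamma^q\to\infty$.*
3. *$\rho\le1$ and $n\rho^q\to\infty$, with $\gamma=0$ and $s=1$.*

Hence, in the range of Theorem 1, the worst-case distance tends to 0 if $n(\gamma+s\rho)^q\to0$ and to 1 if $n(\gamma+s\rho)^q\to\infty$. Table 1 gives examples, with $\delta$ denoting the difference of the class means.

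| Setting | Four moments suffice | They can fail completely |
|---|---|---|
| Centered, no skewness | $n\le d^{1-\varepsilon}/\lambda^2$ | $d/\lambda^2\ll n\le d$ |
| Centered, skewed, bounded $\lambda$ | $n\ll d^{5/6}$ | $d^{5/6}\ll n\ll d$ |
| Balanced, means $0$ and $\delta$, $\lVert\delta\rVert^2\asymp\sqrt{d/n}$, bounded $\lambda$ | $n\ll d^{5/7}$ | $d^{5/7}\ll n\ll d$ |

Table 1: Sample size thresholds for two classes.

In each case of Theorem 2, the data contain an estimate of one driver direction. In the first case it is a sample principal component, as in Baik, Ben Arous and Péché (2005). In the second it is a class centroid. In the third it is a centroid weighted by centered squared lengths, which skewness biases toward a fixed direction. That direction is spread over the drivers of its own class, but it may coincide with a single eigenvector of the other class. The last sentence of Theorem 1 shows that this third effect requires different eigenvectors.

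### 3.3 Smaller Samples and Kent's Example

Kent's example concerns the variability of the length of an observation. For smaller samples, this one number replaces all the conditions on skewness and kurtosis.

**THEOREM 3** *Let $X$ and $X'$ satisfy Assumption 1, with $\rho+\gamma\le d^{-\varepsilon}$. If $\mathrm{Var}|x_j-\mu_j|^2=\mathrm{Var}|x_j'-\mu_j|^2$ for every $j$, then*

$$\Delta(X,X')\le C\sqrt{n(\rho+\gamma)} .$$

For centered classes with bounded eigenvalues, this bound is $Cn/\sqrt d$.

### 3.4 Asymptotic Properties of Weighted DWD

Consider training samples of sizes $1\le n^+\le n^-$ and one test point, so that $n=n^++n^-+1$. Let $\sigma^2$ and $\tau^2$ be the average eigenvalues of the two classes. The limiting angle $\theta$ between the DWD direction and $\delta$, found by Qiao et al. (2008), is given by

$$\cot^2\theta=\frac{|\delta|^2/d}{\sigma^2/n^++\tau^2/n^-}.$$

We use this formula to define $\theta$ for all sample sizes.

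**COROLLARY 1** *Let two such models satisfy Assumption 1, with corresponding drivers having the same first four moments. Suppose that $\rho+\lambda\cot^2\theta\le d^{-\varepsilon}$. For every geometric rule, the misclassification probability of either class differs between the models by at most*

$$C\left\{\sqrt\rho+\sqrt n\,(\lambda\cot^2\theta+s\rho)^{5/2}\right\}.$$

*The same bound holds in total variation for the joint law of any statistics computed from the distances, such as selected weights, tuning parameters and training margins.*

The constant does not depend on the rule or on the degree of imbalance. No continuity or stability of the rule is needed.

Theorem 1 also bears on rules that are not geometric. Let $O$ be an independent, uniformly distributed orthogonal matrix. The conditional law of $OX$ given $X^TX$ does not depend on the model. So (1) also bounds the total variation distance between the full data matrices $OX$ and $OX'$.

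## 4 Conclusion

Below the stated thresholds, the means, the eigenstructure and four driver moments determine the asymptotic behavior of every distance-based procedure. Above them, the Gram matrix can reveal higher moments.

There are three limitations. The requirement $\rho+\gamma\le d^{-\varepsilon}$ leaves out the proportional regime. The eigenvalues must be bounded below. Finally, Theorem 2 concerns the whole configuration, so a particular statistic, such as the error of DWD with fixed weights, may be insensitive to the drivers over a larger range.

## Appendix

Constants $c,C>0$ may depend on $K,\mathcal N,\varepsilon,q$ and on the size of any graph under discussion. We may assume that $d$ is large. Until the proof of Theorem 2, $\rho+\gamma\le d^{-\varepsilon}$.

We use the following fact.

**(M)** *Consider the vector of the first $Q$ moments of a law with infinite support and all moments finite. This vector, and every vector close enough to it, is the moment vector of some $\xi+\sqrt t\,g$. Here $t>0$, $\xi$ has all moments, and $g$ is an independent standard normal.*

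Indeed, the given vector is interior to the convex set of moment vectors. Otherwise a supporting hyperplane would give a nonconstant polynomial vanishing on the support. The moment vectors of the variables $\xi+\sqrt t\,g$ form a dense convex subset, which therefore contains the interior.

### A.1 Reduction to Data with Gaussian Noise

**LEMMA 1** *If $X,X'$ satisfy Assumption 1 and corresponding drivers share their first $Q\ge24/\varepsilon$ moments, then $\Delta(X,X')\le C/d$.*

**Proof of Lemma 1:** There are at most $d^2$ drivers, so it suffices to show that changing one of them, $z=z_{aj}$, costs $O(d^{-3})$. Rotate so that $V_j=I$. Let $B$ be the matrix of the other observations, and let $b$ be its $a$th row. Given $B$, the Gram matrix is a function of $(B^Tx_j,|x_j|^2)$.

At least $3d/4$ coordinates of $x_j$ have variance at most $2\sqrt K$. Omitting $a$, divide them into $Q$ groups of size at least $d/(2Q)$. Write each driver law as a mixture in which one component has a smooth, compactly supported density with finite Fisher information. Let $F_1,\dots,F_Q$ be the sets of coordinates in the groups that are drawn from this component.

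We claim that, outside an event of probability $O(d^{-3})$, each $F=F_i$ satisfies

$$|F|\ge cd,\qquad \lambda|b|^2\le d^{1-\varepsilon/2},\qquad B_F^TB_F\succeq cd\,I. \tag{2}$$

Here $B_F$ consists of the rows of $B$ indexed by $F$.

Write $Z\prec r$ if $\Pr(|Z|>d^\alpha r)=O(d^{-\beta})$ for all $\alpha,\beta>0$. Standard moment inequalities give $v^Tz_k\prec|v|$ and $z_k^TAz_k-\mathrm{tr}A\prec\|A\|_{HS}$ (Bai and Silverstein 2010, Lemma B.26). For independent positive semidefinite matrices $A_k$, of dimension at most $d$ and norm at most $r$, the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) gives

$$\Pr\Big(\big\|\textstyle\sum A_k\big\|\ge x\Big)\le d\,2^{-x/r}\quad\text{for } x\ge2e\big\|\textstyle\sum\mathbb EA_k\big\|.$$

By truncation, at most $d$ independent vectors with $|v_k|^2\prec r$ satisfy

$$\big\|\textstyle\sum v_kv_k^T\big\|\prec r+\big\|\sum\mathbb Ev_kv_k^T\big\|. \tag{3}$$

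The first part of (2) is a binomial tail bound. The second follows from $\lambda|b|^2\prec d(\rho+\gamma)$.

For the third, note that $\|\mathbb EB_F\|\le d^{(1-\varepsilon)/2}$. Put $M=B_F-\mathbb EB_F$. Its squared column lengths have expectations between $|F|/K$ and $\sqrt K d$, and fluctuations $\prec\sqrt d$. By (3), $\|M\|^2\prec d$. For disjoint column sets $I,J$, condition on $M_I$ and apply (3) to the columns of $M_I^TM_J$. This gives $\|M_I^TM_J\|^2\prec\lambda nd$. Repeated halving writes the off-diagonal part of $M^TM$ as a sum of $O(\log d)$ block diagonal matrices built from such products. Its norm is therefore $\prec d^{1-\varepsilon/2}$, and (2) follows.

Now condition on everything except $z$ and the coordinates of $x_j$ in $F_1,\dots,F_Q$, and assume (2). Fix $F=F_i$ and put $m=|F|$. Let $y\in\mathbb R^m$ be the corresponding part of $x_j$, with density $f$ and score $S=\nabla\log f(y)$. Set $\Psi_F=(B_F^Ty,|y|^2)$. Let $\Pi$ be the projection onto $\ker B_F^T$, which has rank $r\ge m/2$. Define

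$$v_0=B_F(B_F^TB_F)^{-1}b,\qquad v_1=\frac{\Pi y}{2|\Pi y|^2},\qquad v_2=v_0-2\langle y,v_0\rangle v_1 .$$

The derivatives of $\Psi_F$ along $v_1$ and $v_2$ are $(0,1)$ and $(b,0)$. By integration by parts, the derivatives of the law of $\Psi_F$ in these two directions are signed measures of total mass at most $\mathbb E|D_1|$ and $\mathbb E|D_2|$, where

$$D_1=\frac{r-2+\langle S,\Pi y\rangle}{2|\Pi y|^2},\qquad D_2=\langle S,v_0\rangle-2\langle y,v_0\rangle D_1 .$$

The singularity at $\Pi y=0$ is harmless because $r\ge3$.

The coordinates of $y$ are independent and $|y|\le C\sqrt m$. Hence the numerator of $D_1$ has mean $-2$ and variance $O(d)$. Since $f\le C^m$, comparing volumes gives $\Pr(|\Pi y|\le x\sqrt m)\le(Cx)^r$, so $\mathbb E|\Pi y|^{-4}\le Cd^{-2}$. It follows that

$$\mathbb E|D_1|\le Cd^{-1/2},\qquad \mathbb E|D_2|\le C|v_0|\le C|b|d^{-1/2}.$$

Up to a constant vector, $(B^Tx_j,|x_j|^2)$ equals $\sum_i\Psi_{F_i}+h(z)$, where

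$$h(z)=\big(\sqrt{\lambda_{aj}}\,zb,\ \ 2\mu_{aj}\sqrt{\lambda_{aj}}\,z+\lambda_{aj}z^2\big).$$

For a smooth compactly supported $\varphi$ with $|\varphi|\le1$, put $H(z)=\mathbb E\varphi(\sum_i\Psi_{F_i}+h(z))$. Each term of $H^{(Q)}$ contains between $Q/2$ and $Q$ derivatives in the directions $h'(z)$ or $h''(z)$. Place each derivative on a different independent summand $\Psi_{F_i}$. Each costs at most $C(1+|z|)d^{-\varepsilon/4}$, so $|H^{(Q)}(z)|\le C(1+|z|)^Qd^{-3}$. Taylor's formula and the matching moments complete the proof. ∎

Take $Q\ge\max(q,4,24/\varepsilon)$. By (M) and Lemma 1, at a cost $O(1/d)$ we may assume that every driver of both models has the form $\xi+\sqrt{t_0}\,g$, with one fixed $t_0\in(0,1)$. The moment hypotheses of Theorems 1 and 3 are preserved. In distribution,

$$\frac{x_j}{\sqrt\lambda}=y_j+\sqrt t\,g_j,\qquad y_j=m_j+\sum_{a=1}^{2d}\xi_{aj}h_{aj},\qquad h_{aj}=\sqrt{\ell_{aj}}\,U_je_a .$$

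Here $t=t_0/(K\lambda)$, $m_j=\mu_j/\sqrt\lambda$, and $g_j\sim N(0,I_d)$. Also

$$U_j=V_j\big[\,I,\ \sqrt{t_0}\,(I-\Lambda_j^{-1}/K)^{1/2}\big],\qquad \mathrm{diag}(\ell_{aj})_a=\mathrm{diag}(\Lambda_j,\Lambda_j)/\lambda .$$

The $\xi_{aj}$ are independent and centered, and those with $a>d$ are standard normal. With $d_*=d/\lambda^2\ge d^\varepsilon$,

$$\|U_j\|\le\sqrt2,\quad \ell_{aj}\le1,\quad \sum_a\ell_{aj}^2\le2Kd_*,\quad n=\rho d_*,\quad \sum_j|m_j|^2=\gamma d_* . \tag{4}$$

### A.2 Smoothing

Let $\varphi$ be a finite linear combination of functions $e^{-\mathrm{tr}\,\Theta W}$ with $\Theta$ positive definite, and suppose that $|\varphi|\le1$ on the cone $W\succeq0$. By the Stone–Weierstrass theorem, such functions determine total variation distance on the cone. Write $\partial_{jk}$ for differentiation in the direction $e_je_k^T+e_ke_j^T$. Let $G$ be a standard Gaussian $d\times n$ matrix.

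**LEMMA 2** *There is a smooth function $\psi$ such that $\mathbb E\varphi\big((Y+\sqrt tG)^T(Y+\sqrt tG)\big)=\psi(Y^TY)$ for every fixed $Y$. For every fixed $r$ and all $W\succeq0$,*

$$\sum_{j_1,k_1,\dots,j_r,k_r}\big|\partial_{j_1k_1}\cdots\partial_{j_rk_r}\psi(W)\big|^2\le C_r\,d_*^{-r}.$$

**Proof of Lemma 2:** For a single exponential, Gaussian integration gives

$$\psi(W)=\det(I+2t\Theta)^{-d/2}\exp\{-\mathrm{tr}\,W\Theta(I+2t\Theta)^{-1}\}.$$

Thus $\partial_{jk}$ multiplies $\psi$ by $t^{-1}[(I+2t\Theta)^{-1}-I]_{jk}$.

Choose $Y$ with $Y^TY=W$ and with only its first $n$ rows nonzero. If $g$ is a later row of $G$, inserting $t^{-1}(gg^T-I)_{jk}$ in the expectation produces the same multiplier. Take $r$ disjoint groups of $m=\lfloor(d-n)/r\rfloor$ later rows. Let $H^{(i)}$ be the average of $gg^T-I$ over group $i$. By independence of the rows and linearity in $\varphi$,

$$\partial_{j_1k_1}\cdots\partial_{j_rk_r}\psi(W)=t^{-r}\,\mathbb E\Big[\varphi\prod_{i=1}^rH^{(i)}_{j_ik_i}\Big].$$

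The $H^{(i)}$ are independent and centered, and their covariance operators have norm $2/m$. Pairing with an array of unit Euclidean norm therefore gives at most $t^{-r}(2/m)^{r/2}\le C_rd_*^{-r/2}$. ∎

### A.3 Diagrams

A *diagram* $\Gamma$ is a connected multigraph with $E\ge2$ edges, in which loops are allowed and count twice in the degree. It has three kinds of vertices. Every vertex $v$ carries an observation index $j_v$.

- A *driver* vertex has degree at least 2. It carries an index $a_v$, the vector $h_v=h_{a_vj_v}$, and a bounded deterministic weight depending on $(a_v,j_v)$.
- An *open* vertex has degree 1. It carries an index $a_v$, the vector $h_v=h_{a_vj_v}$, and the random weight $\xi_{a_vj_v}$.
- A *mean* vertex has degree 1. It carries the vector $h_v=m_{j_v}$ and the weight 1.

With $Y=[y_1,\dots,y_n]$, define

$$T_\Gamma(\mathbf j)=\sum_{\mathbf a}\prod_v\mathrm{weight}(v)\prod_{\text{edges }uv}\langle h_u,h_v\rangle,$$

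$$I(\Gamma)=\mathbb E\sum_{\mathbf j}T_\Gamma(\mathbf j)\Big(\prod_{\text{edges }uv}\partial_{j_uj_v}\Big)\psi(Y^TY).$$

The index pairs on the edges determine $\mathbf j$. So Lemma 2 and the Cauchy–Schwarz inequality give

$$|I(\Gamma)|\le Cd_*^{-E/2}\Big(\sum_{\mathbf j}\mathbb ET_\Gamma(\mathbf j)^2\Big)^{1/2}. \tag{5}$$

A diagram is *closed* if it has no open vertices. Its *blocks* are the components that remain when all bridges are deleted. A *leaf block* meets exactly one bridge. For a closed diagram with a bridge, let $L$ be the number of leaf blocks that are not mean vertices. Each of these contains a cycle. For a closed diagram with no bridge, put $L=2$.

**LEMMA 3** *For a closed diagram, $|T_\Gamma(\mathbf j)|\le Cd_*^{L/2}\prod_{v\ \mathrm{mean}}|m_{j_v}|$.*

**Proof of Lemma 3:** We use the following case of the main theorem of Mingo and Speicher (2012). Place $D\times D$ matrices on the edges of a connected multigraph with no bridge. Sum, over all assignments of indices to the vertices, the product of the corresponding entries. The result has absolute value at most $D$ times the product of the operator norms. Vertex weights can be included as diagonal matrices on loops.

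We first deduce a variant. Attach at least two vectors to vertices of a connected multigraph, each vector contributing its entry at the index of its vertex. Suppose that every bridge has an attached vector on each side. We claim that the sum $T$ satisfies $|T|\le B$, where $B$ is the product of the operator norms and the Euclidean norms of the vectors.

To see this, arrange $2k$ copies in a ring. Join the first vectors of copies $2i-1$ and $2i$ into a rank-one matrix, which forms a new edge. Join each remaining vector of copy $2i$ to its counterpart in copy $2i+1$, cyclically. The resulting graph is connected and has no bridge, because one can go around the ring. Its sum is $T^{2k}$. Thus $|T|^{2k}\le DB^{2k}$, and letting $k\to\infty$ proves the claim.

In $T_\Gamma$, put the matrices $U_j^TU_k$ on the edges between driver vertices. A driver vertex then has weight $O(\ell_{aj}^{\deg/2})$. Each mean vertex becomes an attached vector of norm $O(|m_{j_v}|)$.

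From one vertex in each remaining leaf block, factor out the vector $(\ell_{aj})_a$. Its norm is $O(\sqrt{d_*})$ by (4), and the remaining weight is bounded. If there is no bridge, factor out two such vectors. They come from two different vertices, or from the only vertex, which then has degree at least 4. The variant now gives the result. ∎

Suppose that a closed diagram has $N$ driver vertices, $P$ mean vertices and cycle rank $c_\Gamma=E-N-P+1$. Combining (4), (5) and Lemma 3,

$$|I(\Gamma)|\le C\sqrt n\ \rho^{(N-1)/2}\,\gamma^{P/2}\,d_*^{-(c_\Gamma-L)/2}. \tag{6}$$

**LEMMA 4** *Every diagram satisfies $|I(\Gamma)|\le Cd^{3/2-\varepsilon E/4}$.*

**Proof of Lemma 4:** Let $\tau_\Gamma(\mathbf j)$ be the array obtained from $T_\Gamma(\mathbf j)$ by deleting the random weights and leaving the indices $a_v$ of the open vertices free.

The moment–cumulant formula expresses $\mathbb ET_\Gamma^2$ as a sum over partitions of the open vertices of two copies of $\Gamma$. Every part has at least two elements, and all its elements have the same $(a,j)$. A part contained in one copy merges its vertices into a driver vertex. Apply Cauchy–Schwarz to the indices $a$ of the parts that meet both copies. This gives

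$$\sum_{\mathbf j}\mathbb ET_\Gamma(\mathbf j)^2\le C\sum_{\Gamma'}\sum_{\mathbf j}\|\tau_{\Gamma'}(\mathbf j)\|^2 .$$

Here $\Gamma'$ ranges over the diagrams obtained by merging disjoint groups of open vertices. Each has $E$ edges.

Let $\Gamma'$ have $N'$ vertices in all, cycle rank $c'$, and $L'$ leaf blocks containing a cycle. Then $L'\le\min(c',N')$.

If $\Gamma'$ has open vertices, $\|\tau_{\Gamma'}\|^2$ is the value of the closed diagram formed by gluing two copies at those vertices. All glued vertices lie in one block. Every other leaf block is a leaf block of one copy. The glued diagram therefore has $L\le2L'+2$. Whether or not $\Gamma'$ has open vertices, Lemma 3 gives

$$\|\tau_{\Gamma'}(\mathbf j)\|^2\le Cd_*^{L'+2}\prod_{v\ \mathrm{mean}}|m_{j_v}|^2 .$$

Summation over each $j_v$ contributes at most $d_*d^{-\varepsilon}$. Since $E=N'+c'-1$ and $d^\varepsilon\le d_*\le d$, the contribution of $\Gamma'$ to (5) is at most

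$$Cd_*^{3/2-(c'-L')/2}d^{-\varepsilon N'/2}\le Cd^{3/2-\varepsilon(N'+c'-L')/2}.$$

Finally, $E\le2N'+c'-L'\le2(N'+c'-L')$. ∎

### A.4 The Expansion

For $u\in[0,1]$, give each $\xi_{aj}$ independently the law $(1-u)\,\mathrm{law}(\xi_{aj})+u\,\mathrm{law}(\xi'_{aj})$. Write $I_u(\Gamma)$ for the corresponding value of a diagram. The preceding bounds are uniform in $u$.

**LEMMA 5** *Suppose that the moments of order below $q$ agree, where $q\ge3$. Uniformly in $\varphi$,*

$$\mathbb E\psi(Y'^TY')-\mathbb E\psi(Y^TY)=\int_0^1\sum_\Gamma I_u(\Gamma)\,du+O(1/d).$$

*The sum is over a bounded list of closed diagrams. Each has a distinguished driver vertex, the root, of degree at least $q$. Every other driver vertex of degree $r$ has weight $\kappa_r/(r-1)!$, where $\kappa_r$ is the $r$th cumulant of the interpolated driver. A root of degree 4 has weight $(\mathbb E\xi_{aj}'^4-\mathbb E\xi_{aj}^4)/24$.*

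**Proof of Lemma 5:** Let $\xi$ be a random variable and $\nu$ a signed measure, both with all absolute moments finite. Define $c_r$ by the formal identity

$$\sum_rc_rw^r=\frac{\int e^{wx}d\nu(x)}{\mathbb Ee^{w\xi}} .$$

If $|f^{(R)}(x)|\le M(1+|x|)^p$, then

$$\Big|\int f\,d\nu-\sum_{r<R}c_r\,\mathbb Ef^{(r)}(\xi)\Big|\le CM. \tag{7}$$

Indeed, the left side vanishes for polynomials of degree below $R$, so Taylor's formula applies. For $d\nu=x\,d\,\mathrm{law}(\xi)$, the coefficients are $c_r=\kappa_{r+1}/r!$. When $\nu$ is the difference of the two endpoint laws and $\xi$ is the interpolated driver, $c_r=0$ for $r<q$, and $c_4$ is the weight stated in the lemma.

Put $D_{aj}=\partial/\partial\xi_{aj}$. On functions of $Y^TY$,

$$D_{aj}=\sum_k\langle h_{aj},y_k\rangle\partial_{jk}=\sum_k\langle h_{aj},m_k\rangle\partial_{jk}+\sum_{b,k}\xi_{bk}\langle h_{aj},h_{bk}\rangle\partial_{jk}. \tag{8}$$

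Consider the effect of $D_{a_vj_v}$ on a product of open weights and a derivative of $\psi$. If it acts on $\psi$, then by (8) it joins $v$ to a new mean or open vertex. If it acts on an open weight, it merges that open vertex into $v$. In both cases the degree of $v$ increases by one, and the other driver degrees are unchanged.

Differentiate the interpolated expectation in $u$, and apply (7) to each driver with $\nu$ the difference of the endpoint laws. Apart from a remainder, this gives diagrams whose only driver vertex is a root of degree at least $q$.

Put $E_0=\lceil10/\varepsilon\rceil$. Whenever a diagram has at most $E_0$ edges and an open vertex $v$, apply (7) to the factor $\xi_{a_vj_v}$, conditionally on the other drivers. The term $r=0$ vanishes. The term of order $r\ge1$ turns $v$ into a driver vertex of degree $r+1$ with weight $\kappa_{r+1}/r!$.

Each step adds a driver vertex and preserves connectedness. So the procedure stops after at most $E_0+1$ generations. The resulting diagrams with more than $E_0$ edges contribute $O(1/d)$ by Lemma 4. All the others are closed.

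It remains to choose $R$. Let $\beta=(\langle h_{aj},y_k\rangle)_k$, so that $D_{aj}\beta=|h_{aj}|^2e_j$. On functions of $Y^TY$, the operator $D_{aj}^r$ is then a sum of terms with $r-2i$ derivatives along $\sum_k\beta_k\partial_{jk}$ and $i$ derivatives along $|h_{aj}|^2\partial_{jj}$. By Lemma 2, its effect on any fixed-order derivative of $\psi$ is bounded by

$$C\big(|\beta|d_*^{-1/2}+d_*^{-1/4}\big)^r .$$

When $\xi_{aj}=0$, every $L^p$ norm of $|\beta|$ is $O(\sqrt{d_*(\rho+\gamma)})$. Setting $\xi_{aj}=x$ changes $\beta$ by $O(|x|)$. Each derivative therefore gains a factor $d^{-\varepsilon/4}$, with only polynomial growth in $x$.

In a diagram that is expanded, at most $E_0$ derivatives can act on open weights. The deterministic coefficients, summed in absolute value over all indices, total $O(d^{3E_0+2})$. Every remainder in (7), including the initial one, thus contributes

$$O\big(d^{3E_0+2-\varepsilon(R-E_0)/4}\big).$$

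This is $O(1/d)$ for a sufficiently large fixed $R$. ∎

### Proof of Theorem 1:

By the reduction in Section A.1 and Lemmas 2 and 5, it suffices to bound (6) for closed diagrams whose root has degree at least $q\ge5$. The errors $O(1/d)$ are absorbed because $\rho\ge1/d$.

If $c_\Gamma-L\ge1$, then (6) is at most $C\sqrt{n/d_*}=C\sqrt\rho$. This covers every diagram with no bridge. For such a diagram, $2(c_\Gamma-1)=\sum_v(\deg v-2)\ge3$, so $c_\Gamma\ge3$ while $L=2$.

A diagram with a bridge has $c_\Gamma\ge L$, so only the case $c_\Gamma=L$ remains. In that case each of the $L$ leaf blocks is a single cycle, possibly a loop, and there are no other cycles. Each of these cycles has one vertex of degree 3, and its other vertices have degree 2.

The root therefore lies on no cycle, and it has at least $q$ branches. Each branch contains either a mean vertex or a driver vertex of degree 3 on a leaf cycle. The former contributes $\sqrt\gamma$ to (6). The latter contributes $\sqrt\rho$, and its weight is zero if $s=0$. Hence $|I_u(\Gamma)|\le C\sqrt n\,(\gamma+s\rho)^{q/2}$, which proves (1).

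Finally, suppose that the means vanish and the $V_j$ coincide. Only diagrams without mean vertices contribute, and the degree count above gives $c_\Gamma\ge3$ for all of them. Connectedness forces all indices $a_v$ to agree modulo $d$. The root supplies a factor $\ell_{aj}^2$, so $|T_\Gamma|\le Cd_*$. Thus (6) holds with 2 in place of $L$, and every diagram is $O(\sqrt\rho)$. ∎

### Proof of Theorem 3:

Apply Lemma 5 with $q=3$. A diagram with a bridge has $c_\Gamma\ge L$. A diagram without one has $c_\Gamma\ge2=L$, by the degree count. If there are at least two vertices, (6) is therefore $O(\sqrt{n(\rho+\gamma)})$. A single vertex with at least three loops gives $O(\sqrt\rho)$.

The only remaining diagram is a root with two loops. For it,

$$T_\Gamma(j)=\frac1{24\lambda^2}\sum_{a\le d}\lambda_{aj}^2\big(\mathbb Ez_{aj}'^4-\mathbb Ez_{aj}^4\big)=\frac{\mathrm{Var}|x_j'-\mu_j|^2-\mathrm{Var}|x_j-\mu_j|^2}{24\lambda^2}=0 .\qquad∎$$

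### Proof of Corollary 1:

Translate the data so that the negative class has mean zero. This does not change the distances. Since $\sigma^2,\tau^2\le\sqrt K$ and $n^+\le n^-$,

$$\gamma\le\lambda(n^++1)|\delta|^2/d\le C\lambda\cot^2\theta .$$

Apply Theorem 1, with $q=5$ and $\varepsilon/2$, to the training data together with the test point. Distances are functions of the Gram matrix, and a randomized function cannot increase total variation distance. ∎

### Proof of Theorem 2:

In each case $n\to\infty$. Take $n^+=\lfloor n/2\rfloor$ and $n^-=n-n^+$. By (M), there is an admissible law $\nu$ whose moments are Gaussian below order $q$ but not at orders $q$ and $q+1$. Then $\kappa_q(\nu)\ne0$, and the law of the absolute value differs from that of a standard normal.

The positive class has mean zero and eigenvalues $\lambda,1,\dots,1$. Its first eigenvector $u$ is specified below. In $X$, all its drivers are Gaussian. In $X'$, its first driver has law $\nu$ instead. The negative class has the same law in both models.

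*Case 1.* Take any $u$, and let the negative class be standard Gaussian. The positive Gram matrix is $\lambda zz^T+S$, where $z\in\mathbb R^{n^+}$ lists the first drivers and $S$ is Wishart with $d-1$ degrees of freedom. We have

$$\|S-(d-1)I\|=O_p(\sqrt{nd})=o_p(\lambda n).$$

So the leading unit eigenvector, multiplied by $\sqrt{n^+}$, is within $o_p(\sqrt n)$ of $\pm z$. The empirical law of its absolute entries converges to the law of the absolute value of the first driver. This separates the models.

*A test for Cases 2 and 3.* Let $w$ be a linear combination of the negative observations, with coefficients computed from their Gram matrix. Put $\alpha=\langle w,u\rangle/|w|$. The projections $\langle w,x_j^+\rangle/|w|$ are functions of the full Gram matrix. Given $w$, they are i.i.d. and proportional to

$$rz_{1j}+\sqrt{1-r^2}\,g_j,\qquad r^2=\frac{\lambda\alpha^2}{1+(\lambda-1)\alpha^2}\ge\frac{\min(1,\lambda\alpha^2)}2 ,$$

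where the $g_j$ are independent standard normals. Their standardized sample cumulant of order $q$ is $O_p(n^{-1/2})$ under $X$. Under $X'$ it is $r^q\kappa_q(\nu)+O_p(n^{-1/2})$, uniformly in $r$. It therefore suffices to find $w$ for which $n(\lambda\alpha^2)^q\to\infty$ in probability.

*Case 2.* Take any $u$. Let the negative class be $N(bu,I)$ with $n^-b^2=\gamma d/\lambda$. This quantity is at least $\gamma n$, which tends to infinity. For $w=\sum_kx_k^-$,

$$\langle w,u\rangle=n^-b\,(1+o_p(1)),\qquad \mathbb E|w|^2\le2n^-d .$$

Thus $\gamma/(\lambda\alpha^2)=O_p(1)$, as required.

*Case 3.* Let the negative class be centered, with $V=I$ and with i.i.d. admissible drivers of third moment $\kappa\ne0$. Give it $\lfloor d/\lambda^2\rfloor$ eigenvalues equal to $\lambda$, and let its other eigenvalues $\lambda_a$ equal 1. Put

$$c_k=\frac{|x_k^-|^2-\sum_a\lambda_a}{\sqrt d},\qquad w=\sum_kc_kx_k^-,\qquad h=\mathbb E[c_kx_k^-]=\frac{\kappa}{\sqrt d}\sum_a\lambda_a^{3/2}e_a .$$

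Then $|h|^2\asymp\lambda$. Choose $u=h/|h|$. The variable $\langle w,u\rangle$ has mean $n^-|h|$ and variance $O(n\lambda)$. Also

$$\mathbb E|w|^2\le Cnd+n^2|h|^2\le Cnd .$$

Thus $\rho/(\lambda\alpha^2)=O_p(1)$, as required. ∎
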